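# On the Complexity of Learning Linear Predictors from Loss Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** With generic noise, $T$ function values cannot minimize a convex function in $d$ dimensions to error below order $d/\sqrt T$, even if it is smooth and strongly convex. Ridge regression is a known exception, with rate $d/T$. We show that this exception extends to linear classification with any convex Lipschitz loss not minimized at zero, provided the noise comes from sampling the data. No smoothness is needed. The learner sees one loss value per example, and never the example itself. From this number we construct a gradient estimate as good, up to logarithms, as the one given by two-point feedback. For regularized problems, this yields error $\tilde O(d/T)$ and average regret $\tilde O(\sqrt{d/T})$. Without regularization, it yields $\tilde O(\sqrt{d/T})$ and $\tilde O((d/T)^{1/3})$. All four rates are optimal up to logarithms, the last for $T\le d^4$. For support vector machines we also determine the logarithms: the minimax error is $\Theta(d\log^2(T)/T)$ for $d^8\le T\le e^{d/20}$. Adding Gaussian noise to the same observations raises it to $\Omega(d/\sqrt T)$.

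## 1 Introduction

Suppose we submit a linear classifier, someone evaluates it on a fresh example, and we are told only the loss. How many such rounds does it take to learn?

In optimization, this is a derivative-free stochastic convex problem, and performance is measured by the error of the final predictor. In online learning it is a bandit problem, and performance is the average regret of all the submitted predictors.

The general theory suggests that such feedback is very weak. Shamir (2013) proved an $\Omega(d/\sqrt T)$ lower bound on both error and regret for smooth, strongly convex functions. For Lipschitz convex functions and large $T$, Rajaraman and Han (2026) raised it to $d^{5/4}/\sqrt T$ for error and $d^{4/3}/\sqrt T$ for regret. The upper bounds include $(d^2/T)^{1/4}$ (Flaxman et al., 2005), $(d^2/T)^{1/3}$ under strong convexity (Agarwal et al., 2010), and, for error, $\tilde O(d^{1.354}/\sqrt T)$ (Obozov et al., 2027). Higher-order smoothness improves the dependence on $T$, but order $d^2$ queries remain necessary (Zhang et al., 2026). In contrast, if each example can be queried twice, the rate for Lipschitz functions is $\sqrt{d/T}$ (Duchi et al., 2015; Shamir, 2017).

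The one-point lower bounds above add noise that has no relation to the objective. In learning, the noise comes from the choice of example. Shamir (2013, Appendix A) observed that this can matter: ridge regression admits error $O(d/T)$, although quadratics with generic noise require $d^2/T$. That argument relies on the loss being quadratic, so that distant queries introduce no bias. For the hinge loss, whose kink can make the objective non-differentiable, nothing similar seems possible at first sight.

We show that it is possible. The results are as follows (see also Table 1).

- **Fast rates without smoothness.** One loss value yields a gradient estimate with bias $O(\delta)$ and second moment $O(d\log^2(1/\delta))$. The standard one-point estimate has second moment of order $d^2/\delta^2$. Consequently, a support vector machine (SVM) can be trained to error $\tilde O(d/T)$ on any distribution over the unit ball, in $O(d)$ time per round.
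- **Matching lower bounds.** The resulting error and regret rates are optimal up to logarithms, with or without regularization, in the ranges of Table 1.
- **The exact rate for SVMs.** The squared logarithm is necessary. Over an exponentially long range of horizons, the minimax error is $\Theta(d\log^2(T)/T)$. For polynomial horizons in this range, the minimax regret is $\Theta(\sqrt{d/T}\log T)$.
- **The gain comes from the noise.** The same SVM problems have error $\Omega(d/\sqrt T)$ once standard Gaussian noise is added to the observations.

| Problem | Optimization error | Average regret |
|---|---|---|
| Smooth and strongly convex, generic noise (Shamir, 2013) | $\Theta(d/\sqrt T)$ | $\Theta(d/\sqrt T)$ |
| Lipschitz loss, regularized | $\tilde\Theta(d/T)$ | $\tilde\Theta(\sqrt{d/T})$ |
| Lipschitz loss, unregularized | $\tilde\Theta(\sqrt{d/T})$ | $\tilde\Theta((d/T)^{1/3})$ for $T\le d^4$ |
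| SVM, $d^8\le T\le e^{d/20}$ | $\Theta(d\log^2(T)/T)$ | $\Theta(\sqrt{d/T}\log T)$ for $T\le d^{O(1)}$ |

*Table 1: Minimax rates for $T\ge d$, with all other parameters constant. The last three rows are proved here.*

The upper bounds require the loss function to be known and its values to be reported accurately. The algorithm applies a nonlinear function to each value, so it uses the distribution of the loss and not only its mean.

Several other works are close to ours. For linear losses on the ball, one query already gives the rate $\tilde O(\sqrt{d/T})$ (Bubeck et al., 2012). Schmidt-Hieber and Koolen (2023) study well-specified linear regression from residual queries. Suggala et al. (2024) obtain average regret $\tilde O(d^{2.5}/\sqrt T)$ for bandit logistic regression. Cesa-Bianchi et al. (2010) and Hazan and Koren (2012) estimate gradients of analytic losses from several partial views of each example. Our random choice of scale resembles randomized multilevel Monte Carlo (Rhee and Glynn, 2015). Recovering information from one-dimensional projections by a singular integral is familiar from tomography and random coefficient regression (Beran et al., 1996). We know of no earlier $\tilde O(1/T)$ rate from one-point feedback for a non-smooth loss and arbitrary data.

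Section 2 defines the model. Section 3 gives the algorithm and the general bounds, Section 4 treats SVMs, and Section 5 lists open problems. Appendix A covers regression and adversarial data, and Appendix B contains the remaining proofs.

## 2 Preliminaries

Vector norms are Euclidean. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\gtrsim$ hides such a constant.

The loss $\ell:\mathbb R\to\mathbb R$ is known, convex and $1$-Lipschitz. We assume that $0$ is not a minimizer of $\ell$, so that $\ell$ is strictly monotone near $0$. This holds for every convex classification-calibrated loss (Bartlett et al., 2006), including the logistic loss and the hinge loss $(1-t)_+$.

An example is a vector $z$, the feature vector multiplied by its label. It is drawn from an unknown distribution on the unit ball of $\mathbb R^d$. The objective is
$$F(w)=\mathbb E\,\ell(\langle w,z\rangle)+\frac\lambda2\|w\|^2,\qquad w\in\mathcal W=\{w:\|w\|\le B\},$$
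where $\lambda\ge0$ is known. Let $w^*$ be a minimizer and $\Delta(w)=F(w)-F(w^*)$. Since $\|w^*\|\le1/\lambda$ when $\lambda>0$, we may assume $\lambda B\le1$. Then $\Delta\le3B$ on $\mathcal W$.

In round $t=1,\dots,T$, the learner chooses $q_t\in\mathcal W$ and observes $\ell(\langle q_t,z_t\rangle)$ for a fresh example $z_t$. The *optimization error* of its output $\bar w\in\mathcal W$ is $\mathbb E\Delta(\bar w)$. Its *average regret* is $\frac1T\sum_t\mathbb E\Delta(q_t)$. The observation has variance at most $\|q_t\|^2$, so this is a special case of the model of Shamir (2013).

Throughout, $T\ge d$ and
$$\varepsilon=\frac dT\log^2\frac{2T}{d}.$$

## 3 Convex Lipschitz Losses

### 3.1 Upper Bounds

The learner can measure $\langle p,z_t\rangle$ for any one vector $p$ of its choice. It queries $\tau p$, with $\tau>0$ so small that $\tau p\in\mathcal W$ and $\ell$ is one-to-one on $[-\tau\|p\|,\tau\|p\|]$, and then inverts $\ell$.

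This does not give a gradient. The derivative in a direction $r$ is $\ell'(\langle w,z\rangle)\langle r,z\rangle$, which involves two measurements of the same example. With $p=w+sr$ we see only one combination of them. A small $s$ hides the second measurement, and a large $s$ hides on which side of a kink the first one lies.

We resolve this by combining all scales $s$. Define
$$h(t)=\sqrt{(1-t^2)_+},\qquad \psi(t)=h(t/2)-h(t).$$
The Hilbert transform of the semicircle $h$ is linear on $(-1,1)$. As shown in Appendix B.1, this implies that for $|a|<1$ and $u\ne0$,
$$\frac2\pi\int_0^\infty\left[\psi\Big(\frac{u+sa}{s}\Big)-\psi\Big(\frac{u-sa}{s}\Big)\right]\frac{ds}{s}=a\operatorname{sign}(u).\tag{1}$$
The right side is the derivative of $s\mapsto|u+sa|$ at zero. Each term on the left needs only one value of the line $s\mapsto u+sa$. Restricting $ds/s$ to a polynomial range of scales leaves logarithmic mass, so we can estimate the integral by sampling a single $s$.

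To handle a general loss, we write it as a mixture of absolute values. Let $\kappa_0\in[-B,B]$ be a random variable with $\Pr(\kappa_0\le t)=(1+\ell'_+(t))/2$ for $-B\le t<B$. Comparing right derivatives shows that $\ell(t)=\ell_0+\mathbb E|t-\kappa_0|$ on $[-B,B]$, for a constant $\ell_0$. Let $\kappa$ be $\kappa_0$ plus an independent uniform variable on $[-B\delta,B\delta]$. Then
$$\ell_\delta(t)=\ell_0+\mathbb E|t-\kappa|$$
is convex and differentiable, and $|\ell_\delta-\ell|\le B\delta$ on $[-B,B]$.

> **Algorithm 1: Gradient descent from loss values**
>
> Input: $\delta\in(0,1/4]$, number of rounds $n$, step sizes $\eta_t$.
>
> Set $L=5\log(1/\delta)$, $K=4\sqrt L$, $s_0=B\delta^3$, $s_1=B/\delta^2$ and $w_1=0$.
>
> For $t=1,\dots,n$:
> 1. Independently draw $\kappa$ as above, $r$ uniformly from $\{-1,1\}^d$, and $s$ with density $1/(2L|s|)$ on $s_0\le|s|\le s_1$.
> 2. Use one query to measure $M=\langle w_t+\frac sK r,\;z_t\rangle$.
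> 3. Set $\displaystyle\tilde g=\frac{4LK}{\pi}\operatorname{sign}(s)\,\psi\Big(\frac{M-\kappa}{s}\Big)\,r$.
> 4. Let $w_{t+1}$ be the projection of $w_t-\eta_t(\tilde g+\lambda w_t)$ on $\mathcal W$.
>
> Return a weighted average of $w_1,\dots,w_n$.

**Theorem 1.** *With $\delta=d/(4T)$, $n=T$, and suitable steps and weights, Algorithm 1 has optimization error at most*
$$C\min\{\varepsilon/\lambda,\;B\sqrt\varepsilon\}.$$
*Running it for a suitable number of rounds and then repeatedly playing its output gives average regret at most*
$$C\min\{\sqrt{B\varepsilon/\lambda},\;B\varepsilon^{1/3}\}.$$

The theorem rests on the following lemma, proved in Appendix B.1.

**Lemma 2.** *For every $w_t\in\mathcal W$ and every $z_t$ in the unit ball, with expectations over $\kappa,r,s$,*
$$\big\|\mathbb E\tilde g-\ell_\delta'(\langle w_t,z_t\rangle)z_t\big\|\le C\delta,\qquad \mathbb E\|\tilde g\|^2\le Cd\log^2(1/\delta).$$

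**Proof of Theorem 1.** Lemma 2 and $\lambda B\le1$ give $\mathbb E\|\tilde g+\lambda w_t\|^2\le G^2$, where $G^2=CdL^2$. Let $D_t=\mathbb E\|w_t-w^*\|^2$. Expand $D_{t+1}$, and use the $\lambda$-strong convexity of the objective with loss $\ell_\delta$. The bias and the replacement of $\ell_\delta$ by $\ell$ each cost $O(B\delta)$, so
$$\mathbb E\Delta(w_t)\le\frac{D_t-D_{t+1}}{2\eta_t}-\frac\lambda2D_t+\frac{\eta_tG^2}{2}+CB\delta.\tag{2}$$

With $\eta_t=B/(G\sqrt n)$, the uniform average has error at most $BG/\sqrt n+CB\delta$. For $\lambda>0$, we can instead take $\eta_t=2/(\lambda(t+1))$ and weights proportional to $t$, following Lacoste-Julien et al. (2012). After multiplying (2) by $t$, the distance terms telescope, and the error is at most $2G^2/(\lambda n)+CB\delta$. Setting $n=T$ gives the error bounds.

For regret, take $n=\lceil\gamma T\rceil$ with $\gamma\le1$. Each of these rounds costs at most $3B$, so the average regret is at most
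$$3B\gamma+C\min\Big\{\frac{\varepsilon}{\lambda\gamma},\;B\sqrt{\frac\varepsilon\gamma}\Big\}+\frac{CBd}T.$$
Choose $\gamma=\sqrt{\varepsilon/(\lambda B)}$ or $\gamma=\varepsilon^{1/3}$. If the chosen value exceeds $1$, the claimed bound follows from $\Delta\le3B$. ∎

Infinite precision is not needed. Since $\psi$ is $\frac12$-Hölder, an error $\xi$ in $M$ changes $\tilde g$ by at most $CL^{3/2}\sqrt{d|\xi|/s_0}$. For the hinge or logistic loss and constant $B$, it therefore suffices to see $O(\log T)$ bits of each value.

### 3.2 Lower Bounds

We now show that the polynomial rates in Theorem 1 are optimal.

**Theorem 3.** *Let $\ell$ be the hinge loss, $B=3$ and $T\ge d\ge3$. For every randomized strategy, each of the following holds for some distribution.*

1. *For $\lambda=1/8$, the error is at least $c\,d/T$.*
2. *For $\lambda=0$, the error is at least $c\sqrt{d/T}$.*
3. *For $\lambda=1/8$, the average regret is at least $c\sqrt{d/T}$.*
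4. *For $\lambda=0$, the average regret is at least $c\min\{(d/T)^{1/3},\,d/\sqrt T\}$.*

*This remains true if the learner observes $\langle q_t,z_t\rangle$ itself.*

We reduce optimization to estimating a parameter $\theta\in\mathbb R^m$. The *cosine density* on an interval with center $t_0$ and half-width $\mu$ is $\mu^{-1}\cos^2(\pi(t-t_0)/(2\mu))$. Its Fisher information for location is $\pi^2/\mu^2$.

**Lemma 4 (van Trees inequality).** *Let $\theta$ have independent coordinates with the cosine density on $[-\omega/\sqrt m,\omega/\sqrt m]$, so that $\|\theta\|\le\omega$. Suppose the response to each query $w$ follows a regular parametric family, whose Fisher information matrix has trace $I(w,\theta)$. Then every estimate $\hat\theta$ based on $T$ adaptive queries satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{m^2}{\mathbb E\sum_tI(q_t,\theta)+\pi^2m^2/\omega^2}.$$

This is the multivariate inequality of Gill and Levit (1995), applied to the whole transcript. The information adds over rounds because the scores of successive responses are martingale differences.

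**Proof of Theorem 3.** Let $m=d-2$ and write $w=(w_0,w_1,w')$ with $w'\in\mathbb R^m$. Draw $\theta$ as in Lemma 4, with $\omega\le1/16$. With probability $1/2$ the example is $(1,0,0)$, and otherwise it is
$$z=(-\beta,\;\alpha,\;\theta+\zeta).$$
Here $\beta$ has the cosine density on $[1/16,1/8]$, and the coordinates of $\zeta$ have the cosine density on $[-1/(16\sqrt m),1/(16\sqrt m)]$, all independently. We set $\alpha=0$ if $\lambda=1/8$, and $\alpha=\omega$ if $\lambda=0$.

*The objective.* Examples of the second kind have norm below $1/3$, so their loss is linear on $\mathcal W$. With $v=(w_1,w')$ and $y=(\alpha,\theta)$,
$$F(w)=\phi(w_0)-\tfrac12\langle v,y\rangle+\tfrac\lambda2\|v\|^2,\qquad \phi(t)=\tfrac12(1-t)_++\tfrac12(1+t\,\mathbb E\beta)+\tfrac\lambda2t^2.$$
The one-sided slopes at $1$ give $\phi(t)-\phi(1)\ge|t-1|/32$. For $\lambda=1/8$, it follows that
$$\Delta(w)\ge\frac{|w_0-1|}{32}+\|w'/4-\theta\|^2.\tag{3}$$

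For $\lambda=0$, compare $w$ with the feasible point $(1,v^*)$, where $v^*=\sqrt8\,y/\|y\|$. We have
$$\langle v^*-v,y\rangle=\frac{\|y\|}{2\sqrt8}\big(\|v-v^*\|^2+8-\|v\|^2\big).$$
Also, $8-\|v\|^2\ge w_0^2-1\ge-2|w_0-1|$ and $\omega\le\|y\|\le\sqrt2\,\omega$. Hence $\Delta(w)\ge|w_0-1|/64+\omega\|v-v^*\|^2/12$.

The first coordinate of $v^*$ is at least $2$, and its remaining part has norm at most $2$. Therefore $\hat\theta(w)=\omega w'/\max\{w_1,2\}$ satisfies $\|\hat\theta(w)-\theta\|\le\omega\|v-v^*\|$, and
$$\Delta(w)\ge\frac{|w_0-1|}{64}+\frac{\|\hat\theta(w)-\theta\|^2}{12\,\omega}.\tag{4}$$

*The information.* We also tell the learner which kind of example was drawn. For the second kind, up to a known shift, it sees $\langle w',\theta\rangle$ plus the noise $-\beta w_0+\langle w',\zeta\rangle$. Reciprocal Fisher information is superadditive over independent sums (Stam, 1959). The noise therefore has information at most $C/(w_0^2+\|w'\|^2/m)$, and
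$$I(w,\theta)\le C\min\{d,\;\|w'\|^2/w_0^2\}.\tag{5}$$

*Error.* Take $\omega=\sqrt{d/T}/16$. Lemma 4 and (5) give $\mathbb E\|\hat\theta-\theta\|^2\gtrsim d/T$ for every estimate. Claims 1 and 2 follow from (3) and (4).

*Regret.* As in Shamir (2013), we use the fact that small regret limits the information collected. Let $R$ be the average regret, averaged also over $\theta$. If $|w_0-1|\ge1/2$, then $\Delta(w)\ge1/128$, so $I\le Cd\,\Delta(w)$. Otherwise $I\le C\|w'\|^2$.

For $\lambda=1/8$, this and (3) give $I\le C(d\Delta(w)+\omega^2)$. Apply Lemma 4 to the estimate derived from each $q_t$, and average over $t$:
$$R\gtrsim\frac{d^2}{dTR+T\omega^2+d^2/\omega^2}.$$
Take $\omega=(d/T)^{1/4}/16$. Then $T\omega^2\le d^2/\omega^2$, so $R\gtrsim\min\{\omega^2,d/(TR)\}$. This proves claim 3.

For $\lambda=0$, we have $I\le C(d\Delta(w)+1)$, and so
$$R\gtrsim\frac1\omega\cdot\frac{d^2}{dTR+T+d^2/\omega^2}.$$
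Take $\omega=\min\{(d/T)^{1/3},d/\sqrt T\}/16$. Then $T\le d^2/\omega^2$ and $d/T\ge\omega^3$, so $R\gtrsim\min\{\omega,\omega^2/R\}$. This proves claim 4. ∎

## 4 Support Vector Machines

With two queries per example, the estimate $\ell'(\langle w,z\rangle)\langle r,z\rangle r$ has second moment at most $d$, and the regularized problem has error $O(d/T)$. One might expect the extra logarithms in Theorem 1 to be removable. The next theorem shows that they are necessary.

**Theorem 5.** *Let $\ell$ be the hinge loss, $B=3$ and $\lambda=1/8$. Suppose $d$ exceeds a universal constant and $d^8\le T\le e^{d/20}$. For every randomized strategy, there is a distribution on which the optimization error is at least*
$$c\,\frac{d\log^2T}{T},$$
*and a distribution on which the average regret is at least $c\sqrt{d/T}\,\log d$.*

Together with Theorem 1, this gives the last row of Table 1.

The two logarithms have different sources. The first is the unknown distance of an example from the kink. We spread the informative examples over about $\log T$ distance scales, and mix in uninformative examples at every scale. Any one query is sensitive to essentially a constant number of these scales.

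The second is the unknown norm of an example. The response to a query contains a Gaussian projection of the features, which blurs the margin. We mix about $\log T$ different norms, with signs taken from a Chebyshev polynomial. Their contributions then cancel as if the blur had $\log T$ times its actual variance. This step is in the spirit of moment-matching lower bounds (see Wu and Yang, 2019). The proof is in Appendix B.2.

It is natural to ask whether SVM objectives are simply easy functions. They are not: with generic noise, they obey the same lower bound as Shamir's smooth construction.

**Theorem 6.** *Let $\ell$ be the hinge loss, $B=3$, $\lambda=1/8$, $d\ge2$ and $T\ge d^4$. Suppose the learner observes either $\ell(\langle q_t,z_t\rangle)+\xi_t$ or $F(q_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. In either model, every strategy has error at least $c\,d/\sqrt T$ on some distribution.*

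The proof is in Appendix B.3.

## 5 Discussion

For linear prediction with a known loss, one value per example gives the optimization error of two-point feedback, up to logarithms. Neither the quadratic dependence on the dimension nor the $1/\sqrt T$ barrier of the generic theory applies.

Some questions remain. We have not determined the unregularized regret for $T>d^4$. There our lower bound is $d/\sqrt T$, and for very large $T$ general-purpose methods (e.g. Fokkema et al., 2024) improve on Theorem 1. Our lower bounds use the hinge loss and constant $\lambda,B$, and the logarithms are sharp only in the ranges of Table 1. Finally, multiclass losses depend on several linear forms of the example. Identity (1) does not cover them, and we do not know whether they admit fast rates.

## Appendix A: Regression and Adversarial Data

In regression the loss is $\ell(\langle w,x\rangle-y)$, where $\|x\|\le1$, $|y|\le B$, and $\ell$ is convex and $1$-Lipschitz. Now $0$ may minimize $\ell$. Shrinking the query no longer helps, so we allow queries anywhere in $\mathbb R^d$.

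**Theorem 7.** *The error bounds of Theorem 1 hold for regression in either of the following cases.*

1. *The loss is even and has a unique minimizer, as for the absolute and Huber losses.*
2. *The loss is non-constant and the model has an intercept, meaning that one coordinate of $x$ is a known nonzero constant.*

**Proof.** Define $\kappa,s_0,s_1$ with $2B$ in place of $B$, and let $M=\langle w_t+\frac sKr,x\rangle-y$. The proof of Lemma 2 applies with $u=\langle w_t,x\rangle-y-\kappa$. It remains to compute the estimate from one loss value.

In case 1, querying $w_t+\frac sKr$ reveals $|M|$. The law of $\kappa$ is symmetric and $\psi$ is even, so replacing $M$ by $|M|$ does not change the law of $\tilde g$.

In case 2, $\ell$ is strictly monotone on some half-line, and the learner knows a bound on $|M|$. A sufficiently large known shift of the intercept moves the residual into that half-line, where the loss reveals $M$. ∎

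For classification, the examples need not be random.

**Theorem 8.** *In the setting of Section 2, let $z_1,\dots,z_T$ be any sequence in the unit ball, fixed in advance. Let $f_t(w)=\ell(\langle w,z_t\rangle)+\frac\lambda2\|w\|^2$. There is a strategy with*
$$\frac1T\,\mathbb E\sum_tf_t(q_t)-\min_{w\in\mathcal W}\frac1T\sum_tf_t(w)\le C\min\Big\{\sqrt{B\varepsilon\log(2T)/\lambda},\;B\varepsilon^{1/3}\Big\}.$$

**Proof.** In each round, with probability $\gamma$, make the query of Algorithm 1 and update with $\tilde g/\gamma+\lambda w_t$. Otherwise play $w_t$ and update with $\lambda w_t$. Lemma 2 holds for each fixed example. Thus (2) holds for $f_t$ against the best fixed point, with $G^2=CdL^2/\gamma$.

Summing with $\eta_t=1/(\lambda t)$ or $\eta_t=B/(G\sqrt T)$ bounds the average regret by
$$3B\gamma+C\min\Big\{\frac{\varepsilon\log(2T)}{\lambda\gamma},\;B\sqrt{\frac\varepsilon\gamma}\Big\}+CB\delta.$$
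Optimize $\gamma$ as in Theorem 1. ∎

## Appendix B: Additional Proofs

### B.1 Proof of Lemma 2

For $|a|<1$ and $|y|<1$, $y\neq a$, we have
$$\frac{h(y)}{y-a}=\frac{1}{\sqrt{1-y^2}}\Big(\frac{1-a^2}{y-a}-y-a\Big).$$
The classical formula $\mathrm{p.v.}\int_{-1}^1\frac{dy}{(y-a)\sqrt{1-y^2}}=0$ therefore gives $\mathrm{p.v.}\int\frac{h(y)}{y-a}\,dy=-\pi a$. By rescaling, the same integral for $h(y/2)$ equals $-\pi a/2$. Thus
$$\frac2\pi\int_0^\infty\frac{\psi(a+t)-\psi(a-t)}{t}\,dt=a.\tag{6}$$
Substituting $t=|u|/s$ gives (1). We will also use that $0\le\psi(t)\le\min\{1,t^2\}$, that $\psi$ vanishes outside $[-2,2]$, and that it is Lipschitz on $[-3/4,3/4]$.

Drop the round index, and put $a=\langle r,z\rangle/K$ and $u=\langle w,z\rangle-\kappa$. Then $|u|\le3B$, and
$$\tilde g=KXr,\qquad\text{where } X=\frac{4L}\pi\operatorname{sign}(s)\,\psi(a+u/s).$$
The fourth moment bound for Rademacher sums and Hoeffding's inequality give
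$$\mathbb Ea^4\le3/K^4,\qquad\Pr(|a|>1/2)\le2e^{-K^2/8}=2\delta^{10}.\tag{7}$$

*Bias.* A change of variables gives
$$\mathbb E_sX=\operatorname{sign}(u)\,\frac2\pi\int_{|u|/s_1}^{|u|/s_0}\frac{\psi(a+t)-\psi(a-t)}t\,dt.$$
Suppose $|a|\le1/2$ and $|u|\ge3s_0$. The integrand vanishes beyond the upper limit. The lower limit is at most $3\delta^2<1/4$, and the integrand is bounded by a constant below it. By (6), $|\mathbb E_sX-a\operatorname{sign}(u)|\le C\delta^2$.

The density of $\kappa$ is at most $1/(2B\delta)$, so $\Pr(|u|<3s_0)\le3\delta^2$. Also, $|X|\le4L/\pi$ always, and $\mathbb E_\kappa\operatorname{sign}(u)=\ell_\delta'(\langle w,z\rangle)$. Hence the function
$$\Phi(a)=\mathbb E_{s,\kappa}X-a\,\ell_\delta'(\langle w,z\rangle)$$
satisfies $|\Phi(a)|\le CL\delta^2$ for $|a|\le1/2$, and $|\Phi(a)|\le4L/\pi+|a|$ for all $a$. By (7) and Cauchy–Schwarz, $\mathbb E\Phi(a)^2\le CL^2\delta^4$.

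Since $K\,\mathbb E[ar]=z$, the bias of $\tilde g$ is $K\,\mathbb E[\Phi(a)r]$. The coordinates of $r$ are orthonormal random variables. By Bessel's inequality, the norm of the bias is at most
$$K\sqrt{\mathbb E\Phi(a)^2}\le CL^{3/2}\delta^2\le C\delta.$$

*Second moment.* For all $a$ and $t$,
$$\psi(a+t)^2\le16a^4+8t^4\,\mathbf 1\{|t|\le5/2\}.$$
For $|a|>1/2$ this follows from $\psi\le1$. For $|a|\le1/2$ it follows from the support of $\psi$ and $(a+t)^4\le8a^4+8t^4$. Moreover,
$$\mathbb E_s\big[(u/s)^4\,\mathbf 1\{|u/s|\le5/2\}\big]\le\frac1L\int_0^{5/2}t^3\,dt\le\frac CL.$$
Using $\|r\|^2=d$ and $K^2=16L$, we conclude that
$$\mathbb E\|\tilde g\|^2\le CdL^2K^2\Big(\frac1{K^4}+\frac1L\Big)\le CdL^2.\qquad∎$$

### B.2 Proof of Theorem 5

Let $m=d-1$ and write $w=(w_0,w')$. Let $n\ge2$ be an integer to be chosen, and put $J=4n$. We let the learner observe $\langle q_t,z_t\rangle$. We first construct the signed mixture of norms.

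**Lemma 9.** *There are finitely many $\rho_k\in[1/8,1/4]$ and $\gamma_k\in\mathbb R$, with $\sum_k\gamma_k=1$ and $A:=\sum_k|\gamma_k|\le9^n$, such that*
$$\Lambda(t):=\sum_k\gamma_ke^{-\rho_k^2t^2/2}\qquad\text{satisfies}\qquad|\Lambda(t)|\le\min\Big\{1,\frac{C}{n^2t^4}\Big\}.$$

**Proof.** Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Define the $\gamma_k$ by
$$\sum_{k=n}^{3n-2}\gamma_ky^k=y^n\left(\frac{1-\mathsf T_n(y)}{n^2(1-y)}\right)^2.$$
The fraction is a polynomial. It equals $1$ at $y=1$, and lies in $[0,1]$ for $y\in[0,1]$.

By the three-term recurrence, the absolute coefficients of $\mathsf T_n$ sum to at most $3^n$. Division by $1-y$ takes partial sums of coefficients. So the absolute coefficients of the fraction sum to at most $(1+3^n)/n\le3^n$, and $A\le9^n$.

Set $\rho_k^2=k/(64n)$. Then $\Lambda(t)$ is the displayed polynomial at $y=e^{-v}$, where $v=t^2/(128n)$. It lies in $[0,1]$, and is at most
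$$\frac{4y^2}{n^4(1-y)^2}\le\frac4{n^4v^2}\le\frac{C}{n^2t^4}.\qquad∎$$

**The distribution.** Draw $\theta\in\mathbb R^m$ as in Lemma 4, where
$$\omega\le256^{-n}/m.\tag{8}$$
An example is $z=((1-b)/2,\;x)$, with $(b,x)$ of one of three kinds.

- *Anchor* (probability $1/2$): $b=0$ and $x=0$.
- *Mask* (probability $1/4$): $x=0$, and $b$ is uniform on $[-2^{-i},2^{-i}]$, for $i$ uniform in $\{1,\dots,2J\}$.
- *Signal* (probability $1/4$): independently draw $j$ uniformly from $\{J+1,\dots,2J\}$, $\beta$ with the cosine density on $[1,2]$, an index $k$ with probability $|\gamma_k|/A$, and $g\sim\mathcal N(0,I_m)$. Let
$$E=\{\|g\|\le2\sqrt m\},\qquad V=\operatorname{sign}(\gamma_k)\,A\sqrt m\,g/\rho_k.$$
Draw $\sigma\in\{-1,1\}$ with conditional mean $\langle\theta,V\rangle\mathbf 1_E$. Set $b=\sigma2^{-j}\beta$ and $x=\rho_k\,g\,\mathbf 1_E/\sqrt m$.

By (8), the conditional mean of $\sigma$ has absolute value at most $16Am\omega\le1/2$. Also $|b|\le1/2$ and $\|x\|\le1/2$, so $\|z\|\le1$. Gaussian concentration gives $\Pr(E^c)\le e^{-m/2}$.

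**The objective.** Let $\nu=\mathbb E[g_1^2\mathbf 1_E]\in[1/2,1]$. Given a signal example, $\mathbb Ex=0$, $\mathbb E\sigma=0$ and $\mathbb E[\sigma x]=\nu\theta$.

We claim that $w^*=(2,\nu\theta)$. At this point the loss is $(b-\nu\langle\theta,x\rangle)_+$. Signal examples have $|b|\ge256^{-n}>|\langle\theta,x\rangle|$. So the loss of a non-anchor example is almost surely differentiable there, and it is positive exactly when $b>0$.

The gradient of $F$ in $w'$ is therefore $-\nu\theta/8+\nu\theta/8=0$. In $w_0$, the regularizer contributes $1/4$. Since $\Pr(b>0)=1/4$, the non-anchor examples contribute a number in $[-1/8,-1/16]$. The anchor contributes the whole interval $[-1/4,0]$. Thus both $(\pm1/16,0)$ are subgradients of $F$. This proves the claim, and strong convexity gives
$$\Delta(w)\ge\frac{|w_0-2|}{16}+\frac{\|w'-\nu\theta\|^2}{16}.\tag{9}$$

**The information.** We analyze *idealized responses*, in which the factor $\mathbf 1_E$ is omitted from $x$. The objective is unchanged. A real run and an idealized run can be coupled to agree except with probability $Te^{-m/2}$. Since $\Delta\le9$, their errors and average regrets differ by at most $9Te^{-m/2}\le C/T^2$. This is negligible compared with the bounds to be proved.

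**Lemma 10.** *For idealized responses,*
$$I(w,\theta)\le C\min\Big\{\frac d{n^2},\;e^{16n}\frac{\|w'\|^2}{w_0^2}\Big\}+CA^2m^2e^{-m/4}.$$

**Proof.** The marginal laws of $b$ and of $x$ do not depend on $\theta$. So $I=0$ if $w'=0$ or $w_0=0$. Otherwise put $p=2w'/w_0$. The response is equivalent to $Y=b-\langle p,x\rangle$. For a signal example,
$$Y=\sigma2^{-j}\beta-s\rho_kG,\qquad s=\frac{\|p\|}{\sqrt m},\qquad G=\frac{\langle p,g\rangle}{\|p\|}\sim\mathcal N(0,1).$$

In this proof, expectations and $L^2$ norms $\|\cdot\|_2$ are taken at $\theta=0$. There $\sigma$ is a uniform sign, independent of the other variables.

The likelihood ratio of all the latent variables, relative to $\theta=0$, is $1+\langle\theta,S\rangle\ge1/2$, where $S=\mathbf 1_{\rm signal}\,\sigma V\mathbf 1_E$. The likelihood ratio of $Y$ is thus $1+\langle\theta,\mathbb E[S\mid Y]\rangle$, and
$$I(w,\theta)\le2\,\|\mathbb E[S\mid Y]\|_2^2.$$
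Removing $\mathbf 1_E$ changes $S$ by a vector of squared $L^2$ norm at most $CA^2m^2e^{-m/4}$. After this change, the component of $g$ orthogonal to $p$ is centered and independent of everything else, so it drops out. Hence
$$I(w,\theta)\le4m\|\mathbb E[Z\mid Y]\|_2^2+CA^2m^2e^{-m/4},\qquad Z=\mathbf 1_{\rm signal}\,\sigma\operatorname{sign}(\gamma_k)\frac{AG}{\rho_k}.$$
Since $A^216^J\le e^{16n}$, it suffices to prove
$$\|\mathbb E[Z\mid Y]\|_2\le C\min\{A4^Js,\;1/n\}.\tag{10}$$
Conditioning on additional variables can only increase the left side. Put $\bar s=s\sqrt n$.

*The first bound in (10).* Condition on the example being a signal, and on $j,k,\sigma$. If $f$ is the conditional density of $Y$, Gaussian integration by parts gives $\mathbb E[G\mid Y]=s\rho_kf'(Y)/f(Y)$. The Fisher information of $f$ is at most that of $2^{-j}\beta$, which is $C4^j$. Since $j\le2J$, the first bound follows.

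*The second bound, when $\bar s>1/8$.* Condition on the example being a signal, and on $j,k,\beta$. Put
$$\alpha=\frac{2^{-j}\beta}{s\rho_k}\le64\sqrt n\,16^{-n}\le1,\qquad y=\frac{Y}{s\rho_k}=\sigma\alpha-G.$$
Then $\sigma G=\alpha-\sigma y$ and $\mathbb E[\sigma\mid y]=\tanh(\alpha y)$. It follows that $|\mathbb E[\sigma G\mid y]|\le\alpha(1+y^2)$. The left side of (10) is therefore at most $C\sqrt n\,(9/16)^n\le C/n$.

*The second bound, when $\bar s\le1/8$.* Write $Z=\sum_jZ_j$, where $Z_j$ is $Z$ restricted to signals with index $j$. Let $b_j=2^{-j}$ and $v_j=2b_j+2\bar s\in[4^{-J},1/2]$. We bound $\mathbb E[Z_j\mid Y]$ separately outside and inside $[-v_j,v_j]$.

For a signal with index $j$, the event $|Y|>v_j$ forces $|G|>8\sqrt n$. Thus
$$\big\|\mathbb E[Z_j\mid Y]\,\mathbf 1\{|Y|>v_j\}\big\|_2\le8A\,\big\|G\,\mathbf 1\{|G|>8\sqrt n\}\big\|_2\le C\,9^ne^{-8n}.\tag{11}$$

Some mask index satisfies $v_j\le2^{-i}<2v_j$. So the continuous part of the law of $Y$ has density at least $1/(32Jv_j)$ on $[-v_j,v_j]$. The only atom comes from the anchor, where $Z_j=0$. Let $D_j$ be the density of the signed measure $\mathbb E[Z_j\mathbf 1\{Y\in\cdot\}]$. Then
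$$\big\|\mathbb E[Z_j\mid Y]\,\mathbf 1\{|Y|\le v_j\}\big\|_2^2\le32Jv_j\int D_j^2.\tag{12}$$

Let $H(t)=\mathbb E\sin(\beta t)$. By independence, the Fourier transform of $D_j$ is
$$\mathbb E[Z_je^{\mathrm i\xi Y}]=\frac1{4J}\,\mathbb E[\sigma e^{\mathrm i\xi\sigma b_j\beta}]\sum_k\frac{\gamma_k}{\rho_k}\,\mathbb E[Ge^{-\mathrm i\xi s\rho_kG}]=\frac{s\xi}{4J}\,H(b_j\xi)\,\Lambda(s\xi).$$
We bound its square integral in two ways. First, $|\Lambda|\le1$, and $\int t^2H(t)^2dt<\infty$ because the density of $\beta$ has a square-integrable derivative. Second, $|H(t)|\le2|t|$ and $|\Lambda(s\xi)|\le\min\{1,C(\bar s\xi)^{-4}\}$. Plancherel's identity gives
$$\int D_j^2\le\frac{Cs^2}{J^2}\min\Big\{\frac1{b_j^3},\;\frac{b_j^2}{\bar s^5}\Big\}.$$
Since $v_j\le4\max\{b_j,\bar s\}$ and $s^2=\bar s^2/n$, the right side of (12) is at most
$$\frac{C}{nJ}\min\Big\{\frac{\bar s}{b_j},\;\frac{b_j}{\bar s}\Big\}^2.$$
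The square roots of these bounds decay geometrically on both sides of $b_j=\bar s$. Summing them, together with (11), yields
$$\|\mathbb E[Z\mid Y]\|_2\le\frac C{\sqrt{nJ}}+CJ\,9^ne^{-8n}\le\frac Cn.\qquad∎$$

**Optimization error.** Take $n=\lfloor(\log T)/30\rfloor$ and $\omega=n\sqrt{d/T}$. Since $256\le e^6$ and $d\le T^{1/8}$,
$$256^nm\omega\le n\,T^{1/5+3/16-1/2}.$$
So (8) holds for large $d$. We have $A^2\le T\le e^{d/20}$, so the last term in Lemma 10 is at most $C/T$, and $I\le Cd/n^2$. By (9) and Lemma 4, the error averaged over $\theta$ is
$$\gtrsim\frac{d^2}{Td/n^2+d^2/\omega^2}=\frac{n^2d}{2T}\gtrsim\frac{d\log^2T}T.$$

**Regret.** Take $n=\lfloor(\log d)/20\rfloor$ and $\omega^2=n\sqrt{d/T}$. Then $256^nm\omega\le\sqrt n\,d^{3/10-3/4}$, so (8) holds for large $d$. Also $e^{16n}\le d^{4/5}\le Cd/n^2$, and the last term in Lemma 10 is again at most $C/T$.

If $|w_0-2|\ge1$, then $\Delta(w)\ge1/16$. Otherwise, (9) gives $\|w'\|^2/w_0^2\le C(\Delta(w)+\omega^2)$. In both cases,
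$$I(w,\theta)\le\frac{Cd}{n^2}\big(\Delta(w)+\omega^2\big).$$
Let $R$ be the average regret, averaged over $\theta$. Note that $dT/n^2=d^2/\omega^4$. Applying (9) and Lemma 4 to each query gives
$$R\gtrsim\frac{d^2}{(d^2/\omega^4)(R+\omega^2)+d^2/\omega^2}=\frac{\omega^4}{R+2\omega^2}.$$
Hence $R\gtrsim\omega^2\gtrsim\sqrt{d/T}\,\log d$. Each of the two bounds holds on average over $\theta$, and therefore for some $\theta$. ∎

### B.3 Proof of Theorem 6

Let $m=d-1$ and $\mu=c_0T^{-1/4}$, for a small constant $c_0\le1/4$. Then $m\mu\le1/4$. Let $u_1,\dots,u_m$ be the standard basis of $\mathbb R^m$. For $e\in\{-1,1\}^m$, give probability $\mu$ to each of the $2m$ examples
$$z_{i,\pm}=\Big(\frac{1\pm e_i\mu}2,\;\mp\frac{u_i}2\Big),$$
and the remaining probability to $(1/2,0)$.

At $w^*=(2,2\mu e)$, every example has margin exactly $1$. So $w^*$ is optimal if $w^*/8=\mathbb E[\alpha(z)z]$ for some multipliers $\alpha(z)\in[0,1]$. Direct substitution verifies this for
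$$\alpha(z_{i,\pm})=\frac12\mp\frac{e_i}4,\qquad\alpha\big((1/2,0)\big)=\frac12+\frac{m\mu^2}{2-4m\mu}.$$
By strong convexity,
$$\Delta(w)\ge\frac{\|w-w^*\|^2}{16}\ge\frac{\mu^2}4\,\#\{1\le i\le m:\;w_ie_i\le0\}.$$

Flipping one $e_i$ changes examples of total probability $2\mu$, and changes their loss at any query by at most $3\mu$. Thus $F$ changes by at most $6\mu^2$. In the second observation model, the Kullback–Leibler divergence per round is therefore at most $18\mu^4$.

In the first model, all losses lie in $[0,4]$. With $\varphi$ the standard normal density, the $\chi^2$ divergence between the two response laws is at most
$$36\mu^4\int\frac{\sup_{0\le t\le4}\varphi'(v-t)^2}{\inf_{0\le t\le4}\varphi(v-t)}\,dv\le C\mu^4.$$

In either model, the chain rule bounds the Kullback–Leibler divergence between neighboring transcripts by $CT\mu^4$. This is at most $1/2$ for small $c_0$, so their total variation distance is at most $1/2$ by Pinsker's inequality. By Assouad's argument (Tsybakov, 2009), for uniformly random $e$ each sign is missed with probability at least $1/4$. The expected error is thus at least $m\mu^2/16\gtrsim d/\sqrt T$. ∎
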